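# Duality in DC-constrained programming over upward sets via a fixed point argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exact duality formulas for the problem
$$\inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin C\}$$
in Hausdorff locally convex spaces. Here $g_1,g_2$ are convex functions, $g_2$ is proper and lower semicontinuous, $h_1,h_2$ are convex with respect to a cone $Y_+\subset Y$, and $C$ is a nonempty set, convex or not, with $C+Y_+\subset C$. We extend the formula of Laghdir, Benkenza and Najeh for $C=Y_+$ to every $C$ for which $\{(x,y):y-h_2(x)\in C\}$ is closed. This closedness is necessary if the formula is to hold for all $g_1,h_1$.

If moreover $C$ is convex or $g_2$ is finite on $\operatorname{dom}g_1$, we prove a sharper formula by means of Brouwer's theorem. In it, one regularized conjugate replaces the sum of the conjugates of the concave parts. For a closed pointed solid cone in finite dimension, an unregularized operator version holds for all closed $C$ and all data with $g_2,h_2$ finite and continuous if and only if the cone is polyhedral. Nonclosed sets $C$ are treated under additional compactness and semicontinuity assumptions.

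*2020 Mathematics Subject Classification.* 90C26, 49N15, 90C48.

*Key words and phrases.* Conjugate, DC-optimization, Toland duality, upward set, fixed point.

## 1. Introduction

Many nonconvex programs involve differences of convex (DC) functions in both the objective and the constraints. For unconstrained problems, their conjugate duality goes back to J. F. Toland [16]. B. Lemaire [10] treated one reverse convex constraint, and B. Lemaire and M. Volle [11] one scalar DC constraint. M. Laghdir, N. Benkenza and N. Najeh [9] then obtained a formula, free of constraint qualifications, for
$$(\mathcal Q)\qquad \inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin Y_+\},$$
where $h_1,h_2$ are convex with respect to the cone $Y_+$. Their argument depends on the convexity of the excluded set.

Finite systems of nonstrict DC inequalities were studied by J.-E. Martínez-Legaz and M. Volle [12], and later in [2, 8], with subdifferentiability or qualification assumptions. M. Volle [18] dealt with vector DC constraints through subdifferentials of vector mappings. The more recent papers [4, 5] give optimality conditions for DC constraints with values in a convex set or cone.

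We address two questions. Can $Y_+$ be replaced by an arbitrary set stable under addition of $Y_+$? Must the concave parts of the objective and of the constraints be conjugated separately? Accordingly we consider
$$(\mathcal Q_C)\qquad \inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin C\},\qquad C+Y_+\subset C .$$
This class includes strict cone constraints in infinite dimension, and bounds on the number of negative eigenvalues of a DC matrix. Throughout, $g_2$ is proper and lower semicontinuous.

Theorem 4.1 gives two formulas when $\{(x,y):y-h_2(x)\in C\}$ is closed, and shows that this condition cannot be weakened.

- The first formula extends that of [9]. For a finite union of convex sets it is the expected analogue of [12]. In general it has infinitely many constraints, and the maximum over multipliers is still attained.
- The second assumes that $C$ is convex or that $g_2$ is finite on $\operatorname{dom}g_1\cap\operatorname{dom}h_1$. It uses the Toland dual of the whole Lagrangian and lets the dual variable depend continuously on the multiplier. A smaller dual function is thus minimized over a larger set, and the value is still exact. To our knowledge this is new even for one scalar constraint.

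The second formula involves an upper semicontinuous regularization. Theorem 4.2 shows that, for its operator version with finite dimensional $Y$ and finite continuous $g_2,h_2$, the regularization can be dispensed with exactly for polyhedral cones. Theorem 4.3 covers nonclosed sets $C$, hence nonstrict constraints, with no Slater or subdifferentiability condition. It requires weak inf-compactness and lower semicontinuity instead.

The passage to $X\times Y$ is taken from [9]. The main new step is weak duality, which we prove with Brouwer's theorem. The use of two partitions of unity there follows the theory of coincidence theorems and two-function minimax inequalities of F. Browder [3] and Ky Fan [6]. Minimax values over continuous decision rules appear in [1, Chapter 6].

## 2. Notations and definitions

Let $X$ and $Y$ be real Hausdorff locally convex spaces. Their duals carry the weak\* topologies. Let $Y_+\ni0$ be a convex cone in $Y$, with dual cone $Y_+^*$. A mapping $h:X\to Y\cup\{+\infty\}$ is *$Y_+$-convex* if
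$$\operatorname{Epi}h:=\{(x,y):x\in\operatorname{dom}h,\ y-h(x)\in Y_+\}$$
is convex. For $y^*\in Y_+^*$, zero included, $y^*\circ h$ equals $\langle y^*,h(x)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. We write $f^*$ for the Legendre–Fenchel conjugate and $\delta_A$ for the indicator function, and we set $(+\infty)-(+\infty)=+\infty$.

A set $C\subset Y$ is *upward* if $C+Y_+\subset C$. For a nonempty upward set we fix a decomposition
$$C=\bigcup_{i\in I}C_i,\qquad C_i\text{ nonempty, convex and upward}.$$
One can always take $I=C$ and $C_z=z+Y_+$. If $C$ is convex, one can take $I$ to be a singleton.

We add an index $0\notin I$ for the objective. Let $M$ be the set of finitely additive probabilities on $\{0\}\cup I$. It is a weak\* compact convex subset of $\ell^\infty(\{0\}\cup I)^*$, in which the set $M_f$ of finitely supported probabilities is dense. We write $m_i$ for the mass of $m$ at $i$, and $m^{(i)}$ for the unit mass at $i$.

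Let $(y_i^*)_{i\in I}$ be an equicontinuous family and $m$ a finite, positive, finitely additive measure. Then
$$\langle y_m^*,y\rangle:=\int_I\langle y_i^*,y\rangle\,dm$$
defines an element of $Y^*$. On $M$, the map $m\mapsto y_m^*$ is continuous and has equicontinuous range. We define $p_m^*$ in the same way for families in $X^*$.

Besides Brouwer's theorem, we use three classical facts.

**(F1)** A convex function from a polytope into $[-\infty,+\infty)$ is upper semicontinuous [15, Theorem 10.2].

**(F2)** If finitely many real convex functions on a nonempty convex set are never simultaneously negative, then some convex combination of them is nonnegative on that set [7].

**(F3)** A closed convex cone in a finite dimensional space is polyhedral if all its linear images in $\mathbb R^2$ are closed [13].

## 3. Primal problem and preliminary result

The following assumptions stand throughout:

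- $g_1:X\to[-\infty,+\infty]$ is convex, and $g_2$ is proper, convex and lower semicontinuous;
- $h_1,h_2:X\to Y\cup\{+\infty\}$ are $Y_+$-convex;
- $\operatorname{dom}h_2$ and $D:=\operatorname{dom}g_1\cap\operatorname{dom}h_1$ are nonempty.

Put
$$E_i:=\{(x,y):x\in\operatorname{dom}h_2,\ y-h_2(x)\in C_i\},\qquad E:=\bigcup_{i\in I}E_i .$$
Each $E_i$ is nonempty and convex. A point $x$ is *feasible* if $x\in D$ and $(x,h_1(x))\notin E$. As in [9], the constraint is therefore satisfied where $h_2=+\infty$. The value of $(\mathcal Q_C)$ is
$$\alpha:=\inf\{g_1(x)-g_2(x):x\text{ feasible}\}.$$

For $C=Y_+$, $\operatorname{dom}h_1=X$ and $\operatorname{Epi}h_2$ closed, the formula of [9, Theorem 4.1] reads
$$\alpha=\inf_{\substack{x^*,p^*\in X^*\\ y^*\in Y_+^*\setminus\{0\}}}\max_{\lambda\ge0}\big\{g_2^*(x^*)+\lambda(y^*\circ h_2)^*(p^*)-(g_1+(\lambda y^*)\circ h_1)^*(x^*+\lambda p^*)\big\},\tag{3.1}$$
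where the infimum is subject to $(y^*\circ h_2)^*(p^*)-(\delta_{\operatorname{dom}g_1}+y^*\circ h_1)^*(p^*)<0$.

Both of our dual problems involve an equicontinuous family $(y_i^*)_{i\in I}$ in $Y_+^*$ such that
$$c_i:=\inf_{z\in C_i}\langle y_i^*,z\rangle>-\infty\qquad(i\in I).$$
Such a family splits the Lagrangian into two convex parts. For $m\in M$, let
$$L_1^m:=m_0g_1+y_m^*\circ h_1\ \text{ on }D,\qquad L_1^m:=+\infty\ \text{ off }D,$$
with $0\cdot(-\infty)=0$. For $m\in M_f$, let
$$L_2^m:=m_0g_2+\sum_{i\in I}m_i\,(y_i^*\circ h_2+c_i),$$
where terms with coefficient zero are omitted.

**The linear dual.** Its variables are $(y_i^*)$, a point $x^*\in\operatorname{dom}g_2^*$, and an equicontinuous family $(p_i^*)$ in $X^*$ such that the numbers
$$r_i:=(y_i^*\circ h_2)^*(p_i^*)-c_i$$
form a bounded family. Its dual function on $M$ is
$$\Lambda^{\rm lin}(m):=m_0g_2^*(x^*)+\int_I r_i\,dm-(L_1^m)^*(m_0x^*+p_m^*).$$

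**The Toland dual.** Its variables are $(y_i^*)$ and a *section*, that is, a continuous map $\pi:M\to X^*$ with equicontinuous range. Let $\rho$ be the least upper semicontinuous function on $M$ such that
$$\rho(m)\ge(L_2^m)^*(\pi(m))\qquad(m\in M_f).$$
The dual function is
$$\Lambda(m):=\rho(m)-(L_1^m)^*(\pi(m)).$$

A dual function is *admissible* if it never takes the value $+\infty$ and is negative on $\{m_0=0\}$. We set
$$\beta:=\inf_{\Lambda\text{ admissible}}\ \max_{m_0>0}\frac{\Lambda(m)}{m_0},\qquad \beta^{\rm lin}:=\inf_{\Lambda^{\rm lin}\text{ admissible}}\ \max_{m_0>0}\frac{\Lambda^{\rm lin}(m)}{m_0}.$$

**Lemma 3.1.**

1) *Both dual functions are upper semicontinuous. For admissible ones, the above maxima are attained and are less than $+\infty$.*

2) *Given variables of the linear dual, the affine section $\pi(m)=m_0x^*+p_m^*$ satisfies $\Lambda\le\Lambda^{\rm lin}$. Hence $\beta\le\beta^{\rm lin}$.*

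3) *Let $I$ be finite and $\pi$ affine. If $(L_2^m)^*(\pi(m))<+\infty$ at the vertices of $M$, then $\rho(m)=(L_2^m)^*(\pi(m))$ on $M$.*

*Proof.* 1) We have
$$-(L_1^m)^*(\pi(m))=\inf\{m_0\gamma+\langle y_m^*,h_1(x)\rangle-\langle\pi(m),x\rangle:\ x\in D,\ \gamma\in\mathbb R,\ \gamma\ge g_1(x)\}.\tag{3.2}$$
This is an infimum of continuous functions of $m$, which gives the semicontinuity. If $\Lambda$ is admissible, the sets $\{m:\Lambda(m)\ge tm_0\}$, $t\in\mathbb R$, are compact, nested and contained in $\{m_0>0\}$. So the supremum of $\Lambda(m)/m_0$ is attained, and it is not $+\infty$. The same applies to $\Lambda^{\rm lin}$.

2) For $m\in M_f$, Fenchel's inequality gives
$$(L_2^m)^*(\pi(m))\le m_0g_2^*(x^*)+\int_Ir_i\,dm.$$
The right side is continuous on $M$, so it majorizes $\rho$.

3) Here $M=M_f$ is a simplex and $m\mapsto(L_2^m)^*(\pi(m))$ is convex. Apply (F1). □

## 4. The main result

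We first construct dual variables from a point outside $E$.

**Lemma 4.1.** *If $(\bar x,\bar y)\notin\overline E$, there are families $(y_i^*)$ and $(p_i^*)$ as in the linear dual such that*
$$\langle y_i^*,\bar y\rangle-\langle p_i^*,\bar x\rangle+r_i=-1\qquad(i\in I).$$

*Proof.* Choose an open convex symmetric neighbourhood $N$ of $0$ such that $(\bar x,\bar y)+N$ misses $E$. Separating this set from $E_i$ gives a nonzero continuous functional $\ell_i(x,y)=\langle p_i^*,x\rangle-\langle y_i^*,y\rangle$ with
$$0<\sup_N\ell_i\le\ell_i(\bar x,\bar y)-\sup_{E_i}\ell_i<+\infty .$$
Rescale $\ell_i$ so that the last difference equals $1$. Then $|\ell_i|\le1$ on $N$ for all $i$, so both families are equicontinuous. Moreover
$$\sup_{E_i}\ell_i=\sup_{x\in\operatorname{dom}h_2}\{\langle p_i^*,x\rangle-\langle y_i^*,h_2(x)\rangle\}-c_i .$$
Thus $c_i$ is finite, and $y_i^*\in Y_+^*$ because $C_i$ is upward. It follows that $r_i=\sup_{E_i}\ell_i=\ell_i(\bar x,\bar y)-1$, which is bounded in $i$. □

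Weak duality for the Toland dual is the crucial point, because a section does not define a convex subproblem.

**Proposition 4.1.** *Assume that $D\subset\operatorname{dom}g_2$, or that $I$ is a singleton and $E$ is closed. Let $t\in\mathbb R$, and suppose that a Toland dual function satisfies $\Lambda(m)<tm_0$ for all $m\in M$. Then some feasible $x$ satisfies $g_1(x)-g_2(x)<t$.*

*Proof.* By (3.2), the semicontinuity of $\rho$ and the compactness of $M$, there are $\varepsilon>0$, points $x_1,\dots,x_n\in D$ and real numbers $\gamma_j\ge g_1(x_j)$ such that the open sets
$$U_j:=\{m:\ \rho(m)+m_0(\gamma_j-t)+\langle y_m^*,h_1(x_j)\rangle-\langle\pi(m),x_j\rangle<-\varepsilon\}$$
cover $M$. Let $S$ be the standard simplex of $\mathbb R^n$. A partition of unity gives a continuous map $\kappa:M\to S$ such that $\kappa_j(m)>0$ only if $m\in U_j$.

For $s\in S$ put
$$x(s):=\sum_js_jx_j,\qquad y(s):=\sum_js_jh_1(x_j),\qquad\gamma(s):=\sum_js_j\gamma_j .$$
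Define concave functions from $S$ into $[-\infty,+\infty)$ by
$$u_0(s):=\gamma(s)-t-g_2(x(s)),\qquad u_i(s):=\langle y_i^*,y(s)\rangle-c_i-(y_i^*\circ h_2)(x(s))\quad(i\in I).$$
Note that $u_i(s)\ge0$ whenever $(x(s),y(s))\in E_i$.

Let $m\in M_f$ and $s=\kappa(m)$. Average the inequalities defining the $U_j$ with weights $s_j$, and use $\rho(m)\ge\langle\pi(m),x(s)\rangle-L_2^m(x(s))$. This gives
$$\sum_{i\in\operatorname{supp}m}m_i\,u_i(\kappa(m))<-\varepsilon\qquad(m\in M_f).\tag{4.1}$$

Call $s$ *good* if $u_0(s)<0$ and $(x(s),y(s))\notin E$. By convexity, $x(s)\in D$, $g_1(x(s))\le\gamma(s)$ and $y(s)-h_1(x(s))\in Y_+$. Since $C$ is upward, $x(s)$ is the required point when $s$ is good. It remains to find a good $s$.*Case 1: $I$ is a singleton and $E$ is closed.* Then $M$ is a segment. The sets
$$\{m:u_0(\kappa(m))<0\}\quad\text{and}\quad\{m:(x(\kappa(m)),y(\kappa(m)))\notin E\}$$
are open. By (4.1) they cover $M$, and each contains an endpoint. So they meet.

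*Case 2: $D\subset\operatorname{dom}g_2$.* Then $u_0$ is continuous, by (F1) and the lower semicontinuity of $g_2$. Suppose that no point is good. We claim that every $s\in S$ has a neighbourhood on which some fixed $u_i$, $i\in\{0\}\cup I$, exceeds $-\varepsilon$.

If $u_0(s)\ge0$, take $i=0$. Otherwise $u_0<0$ on a polytope $P\subset S$ which is a neighbourhood of $s$ in $S$. Since no point is good, $(x(s'),y(s'))\in E$ for all $s'\in P$. In particular $x(P)\subset\operatorname{dom}h_2$. Choose $i$ with $(x(s),y(s))\in E_i$. Then $u_i(s)\ge0$, and $u_i$ is finite and concave on $P$, hence lower semicontinuous there by (F1). This proves the claim.

Take a finite subcover $V_1,\dots,V_q$ of $S$ by such open neighbourhoods, with indices $i_1,\dots,i_q$, and a subordinate partition of unity $(\chi_l)$. The map
$$\nu(s):=\sum_l\chi_l(s)\,m^{(i_l)}$$
is continuous from $S$ into $M_f$, and
$$\sum_{i\in\operatorname{supp}\nu(s)}\nu_i(s)\,u_i(s)>-\varepsilon\qquad(s\in S).$$
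By Brouwer's theorem, $\kappa(\nu(s))=s$ for some $s$. This contradicts (4.1) with $m=\nu(s)$. □

We come to the main theorem.

**Theorem 4.1.** *Let the assumptions of Section 3 hold.*

1) *If $E$ is closed, then $\alpha=\beta^{\rm lin}$. Explicitly,*
$$\alpha=\inf_{x^*,(p_i^*),(y_i^*)}\ \max_{\mu\ge0}\Big\{g_2^*(x^*)+\int_Ir_i\,d\mu-(g_1+y_\mu^*\circ h_1)^*(x^*+p_\mu^*)\Big\}.$$
*Here $\mu$ ranges over the finite, positive, finitely additive measures on $I$, and the infimum is over the variables of the linear dual satisfying*
$$\int_Ir_i\,d\mu-(\delta_{\operatorname{dom}g_1}+y_\mu^*\circ h_1)^*(p_\mu^*)<0\qquad\text{for all }\mu\ne0 .$$

2) *If $E$ is closed, and either $D\subset\operatorname{dom}g_2$ or $I$ is a singleton, then $\alpha=\beta$. The infimum defining $\beta$ may be restricted to affine sections.*

3) *Conversely, fix $h_2$ and $(C_i)$, and let $g_2=0$. If one of the equalities $\alpha=\beta^{\rm lin}$, $\alpha=\beta$ holds for every $g_1$ and every constant $h_1$, then $E$ is closed.*

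*Proof.* Let $E$ be closed and $\bar x$ feasible. Apply Lemma 4.1 with $\bar y=h_1(\bar x)$. For $x^*\in\operatorname{dom}g_2^*$ and real $\gamma\ge g_1(\bar x)$, formula (3.2) gives
$$\Lambda^{\rm lin}(m)\le m_0\big(\gamma-\langle x^*,\bar x\rangle+g_2^*(x^*)\big)-(1-m_0).$$
Thus $\Lambda^{\rm lin}$ is admissible and $\beta^{\rm lin}\le\gamma-\langle x^*,\bar x\rangle+g_2^*(x^*)$. Take the infimum over $\gamma$, $x^*$ and $\bar x$, and use $g_2=g_2^{**}$. Together with Lemma 3.1, this gives
$$\beta\le\beta^{\rm lin}\le\alpha ,\tag{4.2}$$
and only affine sections have been used.

To prove 2), let $\Lambda$be admissible and $t>\max_{m_0>0}\Lambda(m)/m_0$. Then $\Lambda(m)<tm_0$ on all of $M$, so $\alpha<t$ by Proposition 4.1. Hence $\alpha\le\beta$.

To prove 1), let $\Lambda^{\rm lin}$ be admissible and $t>\max_{m_0>0}\Lambda^{\rm lin}(m)/m_0$. Replace $g_2$ by its affine minorant
$$\tilde g_2:=\langle x^*,\cdot\rangle-g_2^*(x^*).$$
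This leaves $\Lambda^{\rm lin}$ unchanged, and $\tilde g_2$ is finite. Lemma 3.1 2) and Proposition 4.1 give a feasible $x$ with
$$g_1(x)-g_2(x)\le g_1(x)-\tilde g_2(x)<t.$$
Hence $\alpha\le\beta^{\rm lin}$. The explicit form follows by putting $\mu=m|_I/m_0$.

To prove 3), let $(\bar x,\bar y)\notin E$. Take $g_1=\delta_{\{\bar x\}}$ and $h_1\equiv\bar y$, so that $\alpha=0$. Either equality gives $\beta<+\infty$, so an admissible $\Lambda$ exists. By compactness, $\Lambda\le-\varepsilon$ on $\{m_0=0\}$ for some $\varepsilon>0$. Put
$$\ell_i(x,y):=\langle\pi(m^{(i)}),x\rangle-\langle y_i^*,y\rangle .$$
Evaluation at $m^{(i)}$ gives $\sup_{E_i}\ell_i\le\ell_i(\bar x,\bar y)-\varepsilon$ for all $i$. Since the $\ell_i$ are equicontinuous, a neighbourhood of $(\bar x,\bar y)$ misses $E$. □

**Remark 4.1.** 1) The Toland dual can give a strictly better bound at a given dual point. Let $X=Y=\mathbb R$ and $C=Y_+=\mathbb R_+$, and take
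$$g_1=g_2=(x-1)^2,\qquad h_2=(x+1)^2,\qquad h_1=h_2-1.$$
At $x^*=p^*=0$, $y^*=1$, formula (3.1) gives the bound $\max_{\lambda\ge0}\{4\lambda/(1+\lambda)-\lambda\}=1$. The Toland dual gives $\max_{\lambda\ge0}(-\lambda)=0=\alpha$.

2) Proposition 4.1 has the strength of Brouwer's theorem. Let $S\subset\mathbb R^k$ be the standard simplex, with vertices $e_i$. Let $F:\mathbb R^k\to\mathbb R^k$ be of class $C^2$, with $\langle x,F(x)\rangle<0$ on $S$. Take $Y_+=\mathbb R^k_+$, $C_i=\{y:y_i\ge0\}$, $g_1=g_2=0$ and
$$h_2(x)=(\|x-e_i\|^2)_i,\qquad h_1=h_2+\eta F\ \text{ with domain }S,$$
where $\eta>0$ is small enough for $h_1$ to be convex.

For $v\in S$, the function $\langle v,h_2\rangle$ attains its minimum at $v$. Hence $y_i^*=e_i$ and $\pi=0$ give an admissible $\Lambda$, and $F(x)\in-\operatorname{int}\mathbb R^k_+$ for some $x\in S$. By uniform approximation this yields the existence theorem for Walrasian equilibria, which is equivalent to Brouwer's theorem [17].

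**Corollary 4.1.** *If $h_2$ is finite and continuous, then $\alpha=\beta^{\rm lin}$ for every nonempty closed upward set $C$. If also $D\subset\operatorname{dom}g_2$, then $\alpha=\beta$.*

*Proof.* The set $E$ is the preimage of $C$ under a continuous map. □

This covers the constraint $h_1-h_2\in-\operatorname{int}Y_+$ even where $h_2$ has no subgradient. For instance, the mapping $h_2:\mathbb R\to C[0,1]$ given by $h_2(x)(\tau)=|x-\tau|$ has none at any $x\in(0,1)$.

By Lemma 3.1 3), no regularization is needed for finite $I$ and affine sections. We now determine how far this extends when $Y$ is finite dimensional. Consider the formula
$$\alpha=\inf_{x^*,T,z}\ \sup_{y^*\in Y_+^*}\big\{(g_2+y^*\circ h_2)^*(x^*+T^*y^*)-(g_1+y^*\circ h_1)^*(x^*+T^*y^*)-\langle y^*,z\rangle\big\}.\tag{4.3}$$
The infimum is over $x^*\in X^*$, continuous linear maps $T:X\to Y$ and points $z\notin C$ such that
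$$(y^*\circ h_2)^*(T^*y^*)-(\delta_D+y^*\circ h_1)^*(T^*y^*)<\langle y^*,z\rangle\qquad(y^*\in Y_+^*\setminus\{0\}).\tag{4.4}$$

**Theorem 4.2.** *Let $Y$ be finite dimensional, and let $Y_+$ be closed and pointed with nonempty interior.*

1) *If $Y_+$ is polyhedral, then (4.3) holds whenever $C$ is closed and $g_2,h_2$ are finite and continuous.*

2) *If $Y_+$ is not polyhedral, then (4.3) fails for some such data with $X=\mathbb R^2$ and $C=Y\setminus(-\operatorname{int}Y_+)$.*

*Proof.* Fix $e\in\operatorname{int}Y_+$.

1) Let $\bar x$ be feasible. Since $C$ is closed,
$$z:=h_1(\bar x)-h_2(\bar x)+\varepsilon e\notin C$$
for some $\varepsilon>0$. Choose $x^*\in\partial g_2(\bar x)$, and choose $T$ with $T^*y^*\in\partial(y^*\circ h_2)(\bar x)$ for all $y^*\in Y_+^*$.

The existence of $T$ is classical (compare [19]), and we recall a proof. The sets $\partial(y^*\circ h_2)(\bar x)$ are nonempty and compact. By the subdifferential sum rule they depend additively and positively homogeneously on $y^*$. The same holds for their lexicographic maxima with respect to a well-ordering of $X$. This selection extends to a linear map $Y^*\to X^*$, which we take as $T^*$.

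With these choices, the expression in braces in (4.3) is at most $g_1(\bar x)-g_2(\bar x)-\varepsilon\langle y^*,e\rangle$. The left side of (4.4) is at most $\langle y^*,z-\varepsilon e\rangle$. So the right side of (4.3) is at most $\alpha$.

Conversely, let $x^*,T,z$ satisfy (4.4) with $z\notin C$, and let the real number $t$ exceed the supremum in (4.3). Let $y_1^*,\dots,y_k^*$ be nonzero generators of $Y_+^*$. Since $C$ is upward and $z\notin C$,
$$C\subset C':=\bigcup_{i=1}^k\{y:\langle y_i^*,y-z\rangle\ge0\}.$$
For $C'$ take the family $(y_i^*)$ and the section $\pi(m)=m_0x^*+T^*y_m^*$. Note that $y_m^*\ne0$ when $m_0=0$. By Lemma 3.1 3), (4.4) and homogeneity, $\Lambda(m)<tm_0$ on $M$. Proposition 4.1 gives a point with value less than $t$ which is feasible for $C'$, hence for $C$.

2) Regard the elements of $Y$ as functions on the compact set
$$B:=\{\mu\in Y_+^*:\langle\mu,e\rangle=1\}.$$
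By (F3), some linear image of $Y_+^*$ in $\mathbb R^2$ is not closed. Choose coordinates so that this image lies in the closed upper half-plane, and $(1,0)$ belongs to its closure but not to the image. This gives $a,b\in Y$ such that, on $B$,
$$b\ge0,\qquad a>0\Rightarrow b>0,\qquad\sup_{\{a>0\}}a/b=+\infty .$$
Put $N:=\max_B|a|$ and, for $s\in\mathbb R$,
$$\varphi(s):=\sup_{\{a>0\}}\frac{(sa-1)^+}{b},\qquad k(s):=\varphi(s)\,b-s\,a+N(-s)^+e .$$

The function $\varphi$ vanishes for $s\le0$. For $s>0$, only the compact set $\{sa\ge1\}$ contributes to the supremum, and $b>0$ on it. So $\varphi$ is finite and convex. Also $\varphi(s)/s\to+\infty$ as $s\to+\infty$. The mapping $k$ is continuous and $Y_+$-convex, and as functions on $B$,
$$k(0)=0,\qquad k(s)\ge0\ \ (s\le0),\qquad k(s)\ge-1\ \ (s\ge0).$$

For large $s$, the supremum defining $\varphi(s)$ is positive and attained at some $\mu_s$. Then $\langle\mu_s,k(s)\rangle=-1$ and $b(\mu_s)\le Ns/\varphi(s)\to0$. Since $a(\mu_s)>0$, compactness of $B$ forces $a(\mu_s)\to0$.

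For each $n\ge0$, choose $s_n>0$ such that $\mu_s$ is defined and $a(\mu_s)\le1/(2n+2)$ for all $s\ge s_n$. Consider the closed convex set
$$D:=\Big\{(s,v):\ v\ge0,\ s\ge s_0+\sum_{n\ge1}s_n(v-n+1)^+\Big\}$$
and the data
$$g_1=\delta_D,\qquad g_2=0,\qquad h_1(s,v)=k(v)-\tfrac12e,\qquad h_2(s,v)=k(s).$$

Let $(s,v)\in D$ and $n\le v\le n+1$. Then $s\ge s_n$, so $\langle\mu_s,k(v)\rangle\ge-v\,a(\mu_s)\ge-\frac12$. Therefore
$$\langle\mu_s,h_1(s,v)-h_2(s,v)\rangle\ge0 .$$
No point is feasible, and $\alpha=+\infty$.

On the other hand, every $v\ge0$ occurs in $D$. So for each $\mu\in B$,
$$\inf_D\mu\circ h_1=\inf_{\mathbb R^2}\mu\circ h_2-\tfrac12 ,$$
and both sides are finite. Take $x^*=0$, $T=0$ and $z=-e/4$. Then (4.4) holds, and the expression in braces in (4.3) equals $-\langle y^*,e\rangle/4$. The right side of (4.3) is thus at most $0$. □

A nonstrict constraint $h_1-h_2\in-Y_+$ corresponds to the upward set $Y\setminus(-Y_+)$, for which $E$ is usually not closed. However, if $\operatorname{Epi}h_2$ is closed, then for every upward $C$ the decomposition $C_z=z+Y_+$ makes each $E_i$ closed. This suffices under a compactness assumption of the kind used in Moreau's inf-sup theorem [14].

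**Theorem 4.3.** *Assume that:*

- *each $E_i$ is closed;*
- *$y^*\circ h_1$ is lower semicontinuous for every $y^*\in Y_+^*$;*
- *$g_1$ is proper, and $g_1-x^*$ has weakly compact sublevel sets for every $x^*\in\operatorname{dom}g_2^*$.*

*Then*
$$\alpha=\inf_{x^*,(p_i^*),(y_i^*)}\ \sup_{\lambda\ge0}\Big\{g_2^*(x^*)+\sum_i\lambda_i(r_i+1)-\Big(g_1+\Big(\sum_i\lambda_iy_i^*\Big)\circ h_1\Big)^*\Big(x^*+\sum_i\lambda_ip_i^*\Big)\Big\}.$$
*Here $\lambda$ has finite support, and the infimum is over all $x^*\in\operatorname{dom}g_2^*$ and all families in $X^*\times Y_+^*$ with every $r_i$ finite.*

*Proof.* Put
$$g:=g_1-x^*+g_2^*(x^*),\qquad f_i:=y_i^*\circ h_1-p_i^*+r_i+1 .$$
The inner supremum is $w:=\sup_\lambda\inf_D(g+\sum_i\lambda_if_i)$.

Let $\bar x$ be feasible. Lemma 4.1, applied to each $C_i$ separately, gives families with $f_i(\bar x)=0$ for all $i$. Then $w\le g(\bar x)$. Minimizing over $x^*$ and $\bar x$ shows that the right side is at most $\alpha$.

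Conversely, fix dual variables and a real $t>w$. The function $g$ is bounded below. Let $J\subset I$ be finite and nonempty, and let $\varepsilon>0$. We claim that the system
$$g<t,\qquad f_i<\varepsilon\quad(i\in J)$$
has a solution in $D$. Otherwise (F2) gives nonnegative $\theta,\lambda_i$, not all zero, such that
$$\theta(g-t)+\sum_{i\in J}\lambda_i(f_i-\varepsilon)\ge0\quad\text{on }D.$$
If $\theta>0$, this gives $w\ge t$. If $\theta=0$, large multiples of $\lambda$ give $w=+\infty$. Both are impossible.

The weakly compact sets $\{g\le t,\ f_i\le\varepsilon\ (i\in J)\}$ therefore have a common point $x$. It lies in $D$ and satisfies $f_i(x)\le0$ for all $i$. Since $(x,h_1(x))\in E_i$ would imply $f_i(x)\ge1$, the point $x$ is feasible. Hence $\alpha\le g(x)\le t$. □

Finally we return to $(\mathcal Q)$, and recover the theorem of [9] together with its sharper form.

**Corollary 4.2.** *Let $C=Y_+\ne Y$ and let $\operatorname{Epi}h_2$ be closed. Then (3.1) holds, also when $\operatorname{dom}h_1\ne X$. Under the same constraint on $(p^*,y^*)$, one also has*
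$$\alpha=\inf_{\substack{x^*,p^*\in X^*\\ y^*\in Y_+^*\setminus\{0\}}}\max_{\lambda\ge0}\big\{(g_2+\lambda(y^*\circ h_2))^*(x^*+\lambda p^*)-(g_1+(\lambda y^*)\circ h_1)^*(x^*+\lambda p^*)\big\},$$
*where the term $\lambda(y^*\circ h_2)$ is omitted for $\lambda=0$.*

*Proof.* Take $I$ to be a singleton, so that $E=\operatorname{Epi}h_2$ and $c_i=0$. Put $\lambda=(1-m_0)/m_0$. Points $x^*\notin\operatorname{dom}g_2^*$ contribute $+\infty$ to both formulas. Theorem 4.1 and Lemma 3.1 3) then give both formulas with $y^*$ ranging over $Y_+^*$.

To exclude $y^*=0$, it suffices to choose $y^*\ne0$ in Lemma 4.1, since (4.2) uses only the variables given by that lemma. Take $x_0\in\operatorname{dom}h_2$ and $v\notin Y_+$. A functional strictly separating $(x_0,h_2(x_0)+v)$ from $E$ can be taken bounded above on $E$. Its $Y^*$-component is nonzero, because $(x_0,h_2(x_0))\in E$. If the functional of Lemma 4.1 has zero $Y^*$-component, add a small positive multiple of this one and rescale. □

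For $Y=\mathbb R$ and $Y_+=\mathbb R_+$ one may normalize $y^*=1$. Corollary 4.2 then gives the formula of Lemaire and Volle [11] and its Toland form.
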